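\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{A Wilks-Type Equation for the True Training Loss and the Realized Generalization Error in Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In statistical learning, the training loss of the true distribution is the natural baseline for overfitting, but it is not observable.
Hayashi, Kutsuna, and Takamuku estimated it from the Widely Applicable Bayesian Information Criterion (WBIC) with error $O_p(\sqrt{\log n}/n)$.
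We ask how accurately a posterior distribution determines this baseline, and answer the question for realizable singular models.
We construct an estimator from posterior moments of the pointwise log likelihoods and prove that $2n$ times its error converges to a chi-square law.
The number $\kappa$ of degrees of freedom is a birational invariant, is at most twice the real log canonical threshold, and is estimated consistently from the same moments.
The error law is locally minimax optimal up to centering.
The same construction gives the Bayesian generalization error of the dataset at hand, up to the same chi-square term.
When $\kappa=0$, as happens in reduced rank regression and in a neural network, both quantities are recovered with error $o_p(1/n)$.
The proof rests on a rigidity theorem for Gaussian convolutions whose logarithm has a degenerate Hessian.
\end{abstract}

\section{Introduction}

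Neural networks, mixtures, and reduced rank regression are singular statistical models: their Fisher information degenerates, and their posteriors need not be asymptotically normal~\cite{WBook09,WBook18}.
This paper shows that the non-normal shape of such a posterior reveals where the true distribution is.

Let $X_1,\ldots,X_n$ be independent observations from $q(x)$.
Let $p(x|w)$ be a model with prior $\varphi(w)$ on $\mathcal W\subset\R^d$, and put
\[
L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i|w),\qquad L(w)=-\E_X[\log p(X|w)],
\]
where $X\sim q$. Let $w_0$ minimize $L$.
We write $\E_w^\beta$ and $\V_w^\beta$ for the mean and variance under the posterior proportional to $e^{-n\beta L_n(w)}\varphi(w)$.
The Bayesian generalization loss is $G_n(\beta)=-\E_X[\log \E_w^\beta[p(X|w)]]$.

The expansions of singular learning theory are centered at the true training loss $L_n(w_0)$.
Let $\lambda$ be the real log canonical threshold (RLCT).
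Then WBIC, defined by $\hat F_n=\E_w^{1/\log n}[nL_n(w)]$, and the Widely Applicable Information Criterion (WAIC) $\hat G_n$ at $\beta=1$ satisfy~\cite{WBIC,WAIC}
\begin{gather}
\hat F_n=nL_n(w_0)+\lambda\log n+O_p(\sqrt{\log n}),\label{eq_wbic}\\
\{G_n(1)-L(w_0)\}+\{\hat G_n-L_n(w_0)\}=\frac{2\lambda}{n}+o_p\Big(\frac1n\Big).\label{eq_sum}
\end{gather}
By Eq.~\eqref{eq_sum}, the centered WAIC moves opposite to the realized generalization error $G_n(1)-L(w_0)$.
That error cannot be read off from WAIC, because $L_n(w_0)$ is unknown.

In their study of the link between WAIC and WBIC, Hayashi, Kutsuna, and Takamuku~\cite[Proposition~5.3]{HKT} treated $L_n(w_0)$ as a quantity to be estimated.
They combined WBIC with Imai's estimator of $\lambda$~\cite{Imai}.
With the notation
\[
\Phi^\beta[Y]=\E_w^\beta[Y]-\beta\,\V_w^\beta[Y],
\]
their result reads
\begin{equation}\label{eq_hkt}
nL_n(w_0)=\Phi^{1/\log n}[nL_n(w)]+O_p(\sqrt{\log n}).
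\end{equation}
They suggested diagnosing overfitting of a learned weight $\hat w$ by the sign of $L_n(\hat w)-L_n(w_0)$.
However, this difference is only $O_p(1/n)$ even for the maximum likelihood estimator~\cite{WBook09}.
The usual substitutes for $L_n(w_0)$, namely a minimized loss~\cite{Lau} or the Bayesian training loss~\cite{Takio}, have errors of that same order.
The diagnosis therefore requires the constant order term of $nL_n(w_0)$.

We determine how much of this term can be known.
From one posterior at a fixed temperature we compute statistics $\hat\Theta_n$ and $\hat\delta_n$ such that
\[
nL_n(w_0)=\hat\Theta_n+\tfrac12\chi_n^2+o_p(1),\qquad
n\{G_n(\beta)-L(w_0)\}=\tfrac12|\hat\delta_n|^2+\tfrac12\chi_n^2+o_p(1),
\]
where $\chi_n^2$ is asymptotically chi-square with $\kappa\le2\lambda$ degrees of freedom.
The only input is the array of pointwise log likelihoods from which WAIC is computed.
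Neither $\lambda$, $\kappa$, nor the location of the singularities has to be known.
In a regular model $\kappa=d$, and the first equation is Wilks' theorem.

Three lines of earlier work are close to ours.
First, we use Watanabe's integration by parts in the renormalized posterior~\cite{WEoS,WBook18}, which underlies Eq.~\eqref{eq_sum} and was recently applied to loss covariances in~\cite{Nakamura}.
Second, we use the posterior covariance matrix of the pointwise log likelihoods. Iba~\cite{Iba} calls it the W matrix and describes its spectrum in regular models.
Third, the estimation of a realized loss has been studied for normal means~\cite{Johnstone}, and cross validation is known not to track the realized error in linear regression~\cite{Bates}.
To our knowledge, neither of the two equations above has been obtained for singular models.

Section~\ref{sec_slt} recalls the theory we need and defines $\kappa$.
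Section~\ref{sec_main} states the results, and Section~\ref{sec_proof} proves them.
Section~\ref{sec_disc} discusses examples and limitations, and Section~\ref{sec_conc} concludes.

\section{Singular Learning Theory and the Tangent Measure}\label{sec_slt}

Put $f(x,w)=\log\{p(x|w_0)/p(x|w)\}$, $K(w)=\E_X[f(X,w)]$, and $K_n(w)=L_n(w)-L_n(w_0)$.
The RLCT $\lambda$ and its multiplicity $m$ are defined by the condition that the largest pole of $z\mapsto\int K(w)^z\varphi(w)dw$ is $-\lambda$ and has order $m$.
This section uses Assumption~\ref{asum} below.
We quote two results of Watanabe.

\begin{thm}[Standard Form~\cite{WBook09,WBIC}]\label{thm_std}
There are a finite disjoint union $U$ of cubes $[0,1]^d$ and a map $g:U\to\mathcal W$ such that, on each cube,
\[
\sqrt{K(g(u))}=cu^k,\qquad f(x,g(u))=-cu^k\alpha(x,u).
\]
The prior is the sum of the image under $g$ of $\pi(u)u^hdu$ and a measure carried by $\{K\ge\epsilon\}$, for some $\epsilon>0$.
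Here the constant $c>0$ and the multi-indices $k\ne0$ and $h$ depend on the cube, $\pi\ge0$ is smooth, and $\alpha(u)=\alpha(\cdot,u)$ is an $L^6(q)$-valued analytic function near the cube.
The RLCT is the least of the ratios $(h_j+1)/(2k_j)$, and $m$ is the largest number of indices attaining it in one cube.
Moreover, $\int e^{-nK}\varphi\,dw\asymp n^{-\lambda}(\log n)^{m-1}$.
\end{thm}

\begin{thm}[\cite{WAIC,WBook18}]\label{thm_G}
For fixed $\beta>0$,
\[
G_n(\beta)-L(w_0)=\E_w^\beta[K(w)]-\tfrac12\E_X\big[\V_w^\beta[f(X,w)]\big]+o_p(1/n).
\]
\end{thm}

Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote Hilbert norms and inner products.

\begin{defi}[Tangent Measure]\label{def_mu}
The tangent measure of $(q,p,\varphi)$ is the Borel measure $\mu$ on $L^2(q)$ such that
\[
\int\psi\,d\mu=\lim_{n\to\infty}\frac{n^\lambda}{(\log n)^{m-1}}\int\psi\big(-\sqrt n f(\cdot,w)\big)\varphi(w)dw
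\]
for every Lipschitz function $\psi$ with bounded support.
\end{defi}

Section~\ref{sec_prelim} shows that $\mu$ exists, is nonzero, is finite on bounded sets, and satisfies $\mu(aB)=a^{2\lambda}\mu(B)$ for $a>0$.
It is carried by the space $L_0^2(q)$ of functions with mean zero.

\begin{defi}[Spine and Regular Dimension]
The spine $\cS$ of a measure $\mu$ on a Hilbert space is the linear space of vectors $b$ such that $\mu$ is invariant under $z\mapsto z+sb$ for all $s\in\R$.
For the tangent measure, we call $\kappa=\dim\cS$ the regular dimension.
\end{defi}

\begin{rem}\label{rem_kappa}
The definition involves no resolution map, so $\kappa$ is a birational invariant.
If $\cS'\subset\cS$ has finite dimension $j$, then $\mu$ is the product of Lebesgue measure on $\cS'$ and a measure $\mu'$ on its orthogonal complement.
The measure $\mu'$ is nonzero, finite on bounded sets, and homogeneous of degree $2\lambda-j$.
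Such a degree is nonnegative, and it is zero only for a point mass at the origin.
Hence $\kappa\le2\lambda$, with equality exactly when $\mu$ is a Lebesgue measure on $\cS$.
Since $0\in\operatorname{supp}\mu$, we also have $\cS\subset\operatorname{supp}\mu\subset L_0^2(q)$.
\end{rem}

\section{Main Theorem}\label{sec_main}

\begin{asum}[Fundamental Conditions, Realizable Case]\label{asum}\leavevmode
\begin{enumerate}
\item $\mathcal W$ is a compact set with nonempty interior, defined by finitely many analytic inequalities.
\item The prior is a nonnegative analytic function times a positive smooth function. It gives mass zero to $\{K=0\}$ and positive mass to every neighborhood of this set.
\item The map $w\mapsto f(\cdot,w)$ extends to an $L^6(q)$-valued analytic function near $\mathcal W$.
\item $q=p(\cdot|w_0)$, and $\E_X[f(X,w)^2]=(2+o(1))K(w)$ as $K(w)\to0$.
\end{enumerate}
\end{asum}

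\begin{rem}
These are the conditions of~\cite{WBIC,HKT} in the realizable case.
The relation in item~4 is the usual information identity for that case~\cite[Section~5.4]{WBIC}.
We list it because the proof depends on it.
\end{rem}

Fix $\beta>0$, for example $\beta=1$.
In the next definition, posterior means and variances may be exact ($N=\infty$).
They may also be those of the empirical distribution of $N=N_n$ posterior draws that are independent given the data, where $N_n\to\infty$ at any rate.
Put $\varepsilon_n=1/\log n+1/\sqrt N$.

\begin{defi}[Estimators]\label{def_est}
Let $\ell(w)=(\log p(X_i|w))_{i=1}^n\in\R^n$ and $\Delta(w)=\ell(w)-\E_w^\beta[\ell]$. Put
\[
C_n=\E_w^\beta[\Delta\Delta^{\top}],\qquad
\tau_n=\beta\,\E_w^\beta\big[\big(nL_n(w)+\tfrac12|\Delta|^2\big)\Delta\big].
\]
Define
\begin{align}
\hat\delta_n&=\operatorname*{argmin}_{\delta\in\R^n}\big\{|(I-\beta C_n)\delta-\tau_n|^2+\varepsilon_n|\delta|^2\big\},\label{eq_ridge}\\
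\hat\ell_n&=\E_w^\beta[\ell]-\hat\delta_n,\\
\hat\Theta_n&=\Phi^\beta[nL_n(w)]-\Phi^\beta\big[\tfrac12|\ell(w)-\hat\ell_n|^2\big].\label{eq_theta}
\end{align}
Let $\hat\kappa_n$ be the number of eigenvalues of $\beta C_n$ within $\sqrt{\varepsilon_n}$ of $1$, counted with multiplicity.
\end{defi}

The trace of $C_n$ is the functional variance that appears in WAIC.
The first term of Eq.~\eqref{eq_theta} is the statistic of Eq.~\eqref{eq_hkt}, evaluated at the fixed inverse temperature $\beta$.

Let $b_1,\ldots,b_\kappa$ be an orthonormal basis of $\cS$, and put
\[
S_n=\sum_{j=1}^\kappa\Big(\frac1{\sqrt n}\sum_{i=1}^nb_j(X_i)\Big)b_j,\qquad\chi_n^2=|S_n|^2.
\]
By the central limit theorem, $\chi_n^2$ converges in law to a chi-square variable $\chi^2(\kappa)$.
If $\kappa=0$, then $\chi_n^2=0$.

\begin{thm}[Main Theorem]\label{thm_main}
Under Assumption~\ref{asum},
\begin{align}
nL_n(w_0)&=\hat\Theta_n+\tfrac12\chi_n^2+o_p(1),\label{eq_m1}\\
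n\{G_n(\beta)-L(w_0)\}&=\tfrac12|\hat\delta_n|^2+\tfrac12\chi_n^2+o_p(1),\label{eq_m2}\\
|\hat\ell_n-\ell(w_0)|^2&=\chi_n^2+o_p(1).\label{eq_m3}
\end{align}
The pair $(|\hat\delta_n|,\chi_n^2)$ converges in law to a pair of independent variables, and $\mathbb P(\hat\kappa_n=\kappa)\to1$.
\end{thm}

The chi-square term in Eq.~\eqref{eq_m1} cannot be removed.
For each $b\in\cS$, choose $w_{n,b}\in\mathcal W$ with $-\sqrt nf(\cdot,w_{n,b})\to b$ in $L^2(q)$.
This is possible because $\cS\subset\operatorname{supp}\mu$.
Let $\E_{n,b}$ denote the expectation when the data follow $p(\cdot|w_{n,b})$.

\begin{thm}[Optimality]\label{thm_opt}
Let $\psi:[-\infty,\infty]\to[0,\infty)$ be continuous.
Under Assumption~\ref{asum}, every sequence of estimators $\tilde\Theta_n$, even one that is randomized and depends on $(q,p,\varphi)$, satisfies
\[
\sup_{b\in\cS}\limsup_{n\to\infty}\E_{n,b}\big[\psi\big(nL_n(w_{n,b})-\tilde\Theta_n\big)\big]\ge\inf_{a\in\R}\E\big[\psi\big(\tfrac12\chi^2(\kappa)-a\big)\big].
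\]
For $\tilde\Theta_n=\hat\Theta_n+a$, the risk converges to $\E[\psi(\frac12\chi^2(\kappa)-a)]$ for every $b\in\cS$.
\end{thm}

The error of the posterior mean of $\ell$ will turn out to solve, asymptotically, the linear equation in Eq.~\eqref{eq_ridge}.
The main difficulty is to show that this equation has no null directions other than $\cS$.
The following theorem supplies this fact.

\begin{thm}[Rigidity]\label{thm_rigid}
Let $\mu$ be a nonzero Borel measure on a separable real Hilbert space, and suppose that $\mu(|z|\le T)$ is bounded by a polynomial in $T$.
Let $\cS$ be its spine, and let $C(y)$ be the covariance operator of the probability measure proportional to $e^{-|z-y|^2/2}\mu(dz)$.
Then $\ker(I-C(y))\supset\cS$ for all $y$, with equality on a nonempty open set.
\end{thm}

\begin{rem}
For strongly log-concave measures, an extremal covariance is known to force Gaussian structure~\cite{Hillion}.
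Theorem~\ref{thm_rigid} assumes no convexity, and $C(y)$ may have eigenvalues on both sides of~$1$.
Its proof starts from the classical fact that the null spaces of a Hessian of constant rank integrate to affine leaves~\cite{Hartman}.
For general functions these leaves need not be parallel, as the examples of Gordan and Noether show~\cite{Gordan}.
\end{rem}

\section{Proof of the Main Theorem}\label{sec_proof}

\subsection{Preliminaries}\label{sec_prelim}

Let $U_0=\{u\in U:K(g(u))=0\}$.
By Theorem~\ref{thm_std}, Assumption~\ref{asum}, and continuity,
\begin{equation}\label{eq_alpha}
\E_X[\alpha(X,u)]=-cu^k\quad\text{on }U,\qquad|\alpha(u)|^2=2\quad\text{on }U_0.
\end{equation}
In particular, $|\alpha(u)|$ is bounded away from zero on $U$.

The first lemma is Watanabe's state density expansion~\cite{WBook09,WBIC}.
We prove it in the uniform form that we need.

\begin{lem}\label{lem_density}
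There is a nonzero finite measure $\rho$ on $U_0$ with the following property.
Let $F(r,u)$ be a continuous function on $[0,\infty)\times U$ with values in a Hilbert space.
Suppose that $|F(r,\cdot)|$ and the Lipschitz constant of $F(r,\cdot)$ on each cube are at most $Ae^{-r}$.
Then, uniformly in $F$,
\[
\frac{n^\lambda}{(\log n)^{m-1}}\int_UF(\sqrt n\,cu^k,u)\pi(u)u^hdu
=\iint F(r,u)\,r^{2\lambda-1}dr\,\rho(du)+O\Big(\frac{A}{\log n}\Big).
\]
\end{lem}

\begin{proof}
Absorb $\pi$ into $F$ and consider one cube.
Let $\lambda'$ be its least ratio $(h_j+1)/(2k_j)$, attained by the first $m'$ indices.
Write $u=(u',v)$ with $u'\in[0,1]^{m'}$, and let $k'',h''$ be the exponents of $v$.

First replace $F(r,u)$ by $F(r,(0,v))$.
The image of $\prod_{j\le m'}u_j^{h_j}du_j$ under $x=\prod_{j\le m'}u_j^{k_j}$ is a constant times $x^{2\lambda'-1}(\log(1/x))^{m'-1}dx$ on $(0,1]$.
Substitute $r=\sqrt n\,cv^{k''}x$, and put $l=\frac12\log n$ and $\theta=\log(cv^{k''}/r)$.
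The integral becomes a constant times
\[
n^{-\lambda'}l^{m'-1}\iint F(r,(0,v))\,\mathbf 1_{\{\theta\ge-l\}}(1+\theta/l)^{m'-1}\,r^{2\lambda'-1}v^{h''-2\lambda'k''}dr\,dv.
\]
All exponents of $v$ exceed $-1$.
The factor $\mathbf 1_{\{\theta\ge-l\}}(1+\theta/l)^{m'-1}$ differs from $1$ by $O((1+|\theta|)^{m'}/l)$, so dropping it changes the double integral by $O(A/l)$.

For $F=e^{-r}$, this computation gives $\int e^{-\sqrt ncu^k}u^hdu=O(n^{-\lambda'}(\log n)^{m'-1})$.
Hence cubes with $(\lambda',m')\ne(\lambda,m)$ contribute only to the error term.
In the other cubes, our replacement of $F$ costs at most a constant times $A\sum_{j\le m}\int e^{-\sqrt ncu^k}u_ju^hdu$.
Raising $h_j$ by one lowers $m'$ or raises $\lambda'$, so this cost also belongs to the error term.
Finally, $\rho\ne0$ by the last assertion of Theorem~\ref{thm_std}.
\end{proof}

Take $F(r,u)=\psi(r\alpha(u))$, with $\psi$ as in Definition~\ref{def_mu}.
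The region $K\ge\epsilon$ does not contribute for large $n$, because $|f(\cdot,w)|\ge K(w)$.
Thus $\mu$ is the image of $r^{2\lambda-1}dr\,\rho(du)$ under $z=r\alpha(u)$.
This proves the properties of $\mu$ stated in Section~\ref{sec_slt}.

Next we compare the geometries of $\R^n$ and $L^2(q)$.
Let $\mathcal E$ be the $L^2$ Sobolev space on $U$ of an integer order greater than $d/2+1$.
It embeds in $C^1(U)$, and we let $\iota_u\in\mathcal E$ represent evaluation at $u$.
All derivatives of $\alpha$ are bounded in $L^6(q)$, so $\alpha(X,\cdot)$ is a random element of $\mathcal E$ with a finite fourth moment.
Define $R:\mathcal E\to L^2(q)$ and $R_n:\mathcal E\to\R^n$ by
\[
(R\eta)(x)=\langle\alpha(x,\cdot),\eta\rangle_{\mathcal E},\qquad
R_n\eta=n^{-1/2}\big(\langle\alpha(X_i,\cdot),\eta\rangle_{\mathcal E}\big)_{i=1}^n.
\]
Then $R$ is Hilbert--Schmidt, $R\iota_u=\alpha(u)$, and $(R^*y)(u)=\langle y,\alpha(u)\rangle$.
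Let $\mathcal E_0=(\ker R)^\perp$, which is the closure of the range of $R^*$.
By separability, $\alpha(X,\cdot)\in\mathcal E_0$ almost surely. Put
\[
\xi_n=\frac1{\sqrt n}\sum_{i=1}^n\big\{\alpha(X_i,\cdot)-\E_X[\alpha(X,\cdot)]\big\}\in\mathcal E_0.
\]
Extend $b_1,\ldots,b_\kappa$ to an orthonormal basis $(b_j)$ of $L_0^2(q)$.
By the central limit theorem in Hilbert space, $\xi_n$ converges in law in $\mathcal E_0$ to
\begin{equation}\label{eq_xi}
\xi_\infty=\sum_j\gamma_jR^*b_j,\qquad\gamma_j\ \text{independent and standard normal}.
\end{equation}
Let $\mathcal H$ be the direct sum of $L^2(q)$ and a separable Hilbert space of infinite dimension.

\begin{lem}\label{lem_iso}
There are linear isometries $J_n:\R^n\to\mathcal H$ with $\|J_nR_n-R\|=O_p(n^{-1/4})$.
\end{lem}

\begin{proof}
The operator $\Sigma_n=R_n^*R_n$ is an average of independent square integrable Hilbert--Schmidt operators with mean $\Sigma=R^*R$.
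Hence $\|\Sigma_n^{1/2}-\Sigma^{1/2}\|\le\|\Sigma_n-\Sigma\|^{1/2}=O_p(n^{-1/4})$.
Take the polar decompositions $R_n=Q_n\Sigma_n^{1/2}$ and $R=Q\Sigma^{1/2}$.
The map $Q$ is isometric on $\mathcal E_0$, which contains the range of $\Sigma_n$.
So $QQ_n^*$ is isometric on the range of $R_n$.
Extend it to an isometry $J_n$ by using the second summand of $\mathcal H$.
Then $J_nR_n-R=Q(\Sigma_n^{1/2}-\Sigma^{1/2})$.
\end{proof}

For $\xi\in\mathcal E$ and $(r,u)\in(0,\infty)\times U_0$, put
\[
z=r\alpha(u),\qquad t=r^2=\tfrac12|z|^2,\qquad e=r^2-r\xi(u).
\]
The renormalized posterior is the probability measure proportional to $\exp(-\beta e)\,r^{2\lambda-1}dr\,\rho(du)$.
We write $\E_\xi$, $\V_\xi$, and $\Cov_\xi$ for its moments, and put $\Phi_\xi=\E_\xi-\beta\V_\xi$.
Polynomial moments of $(z,e,t)$ are analytic in $\xi$ and bounded on bounded sets.
The finite sample counterpart of $z$ is $z_n(w)=J_n(\ell(w)-\ell(w_0))$.

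\begin{lem}\label{lem_mom}
Let $\Psi$ be a continuous polynomial map from $\mathcal H\times\R^2$ to a Hilbert space.
For either meaning of $\E_w^\beta$ in Definition~\ref{def_est},
\[
\E_w^\beta[\Psi(z_n,nK_n,nK)]=\E_{\xi_n}[\Psi(z,e,t)]+O_p(\varepsilon_n).
\]
The same holds with $-\sqrt nf(\cdot,w)$ in place of $z_n(w)$.
\end{lem}

\begin{proof}
Consider the exact posterior first.
We have $\sup_w|f(\cdot,w)|\in L^6(q)$, and therefore $\sup_w|K_n-K|\to0$ in probability.
On $\{K\ge\epsilon\}$, the weight $\exp(-n\beta K_n)$ is thus at most $\exp(-n\beta\epsilon/2)$ with probability tending to one.
There $\Psi$ is uniformly $O_p$ of a power of $n$, so this region is negligible.

On $U$, put $r=\sqrt n\,cu^k$. By Eq.~\eqref{eq_alpha} and Lemma~\ref{lem_iso},
\[
nK=r^2,\quad nK_n=r^2-r\xi_n(u),\quad-\sqrt nf=r\alpha(u),\quad z_n=rJ_nR_n\iota_u=r\{\alpha(u)+O_p(n^{-1/4})\},
\]
uniformly in $u$.
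Replacing $z_n$ by $r\alpha(u)$ changes $\Psi$ by $O_p(n^{-1/4})$ times a polynomial in $r$.
Now apply Lemma~\ref{lem_density} to the numerator and denominator of the posterior mean.
Since $\|\xi_n\|_{C^1}=O_p(1)$, we may take $A=O_p(1)$, and the limiting denominator is bounded away from zero in probability.
The total error is $O_p(1/\log n)$.

Given the data, an average over $N$ draws has mean square error at most $\E_w^\beta[|\Psi|^2]/N$.
This is $O_p(1/N)$, by the exact case applied to $|\Psi|^2$.
\end{proof}

Let $P$ be the orthogonal projection of $\mathcal H$ onto $\cS$. Define the following functions of $\xi$:
\begin{gather*}
\bar z=\E_\xi[z],\qquad S=P\bar z,\qquad\delta=(I-P)\bar z,\\
M=I-\beta\Cov_\xi(z,z),\qquad\tau=\beta\Cov_\xi\big(z,e+\tfrac12|z-\bar z|^2\big).
\end{gather*}

\begin{lem}\label{lem_id}
For every $\xi\in\mathcal E_0$,
\begin{equation}\label{eq_id}
MP=0,\qquad M\delta=\tau,\qquad\Phi_\xi[e]-\Phi_\xi\big[\tfrac12|z-S|^2\big]=-\tfrac12|S|^2.
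\end{equation}
Moreover, $S(\xi_n)=S_n$ almost surely, and $S(\xi_\infty)$ and $\delta(\xi_\infty)$ are independent.
\end{lem}

\begin{proof}
Since $r\partial_re=e+t$, integration by parts in $r$ gives
\[
\E_\xi[r\partial_rY]+2\lambda\E_\xi[Y]=\beta\E_\xi[Y(e+t)]
\]
for every $Y$ that is polynomial in $r$ with bounded coefficients.
The case $Y=1$ gives $2\lambda=\beta\E_\xi[e+t]$.
Hence $\E_\xi[r\partial_rY]=\beta\Cov_\xi(Y,e+t)$.
Both $Y=z$ and $Y=e-t$ satisfy $r\partial_rY=Y$, so
\[
\bar z=\beta\Cov_\xi(z,e+t),\qquad\E_\xi[e-t]=\beta(\V_\xi[e]-\V_\xi[t]).
\]
Substituting $t=\frac12|z-\bar z|^2+\langle z,\bar z\rangle-\frac12|\bar z|^2$ in the first equation, we can rewrite these as
\begin{equation}\label{eq_stein}
M\bar z=\tau,\qquad\Phi_\xi[e]=\Phi_\xi[t].
\end{equation}

Suppose now that $\xi=R^*y$.
Then $e=\frac12|z|^2-\langle y,z\rangle$, and the law of $z$ is proportional to $\exp(-\beta|z-y|^2/2)\mu(dz)$.
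By Remark~\ref{rem_kappa}, $Pz$ is normal on $\cS$ with mean $Py$ and covariance $\beta^{-1}I$.
It is independent of $(I-P)z$, whose law does not depend on $Py$.
Thus $S=Py$ and $MP=0$.
Since $\Phi_\xi$ is additive over independent summands,
\[
\Phi_\xi[t]-\Phi_\xi\big[\tfrac12|z-S|^2\big]=\Phi_\xi\big[\tfrac12|Pz|^2\big]-\Phi_\xi\big[\tfrac12|Pz-S|^2\big]=-\tfrac12|S|^2.
\]
Together with Eq.~\eqref{eq_stein}, this proves Eq.~\eqref{eq_id} on the range of $R^*$, and by continuity on $\mathcal E_0$.

By the same density argument, $S$ is a continuous linear map on $\mathcal E_0$, and $\delta(\xi+R^*b)=\delta(\xi)$ for $b\in\cS$.
So $S(\xi_\infty)=\sum_{j\le\kappa}\gamma_jb_j$, while $\delta(\xi_\infty)$ depends only on $(\gamma_j)_{j>\kappa}$.
Finally, write $\langle S(\xi),b_j\rangle=\langle\xi,\eta_j\rangle_{\mathcal E}$ for $j\le\kappa$.
Taking $\xi=R^*y$ shows that $R\eta_j=b_j$.
Therefore $\langle S(\xi_n),b_j\rangle=n^{-1/2}\sum_ib_j(X_i)$.
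\end{proof}

\subsection{Proof of the Rigidity Theorem}

\begin{proof}[{\rm Proof of Theorem~\ref{thm_rigid}}]
Put $\Lambda(y)=\int e^{-|z-y|^2/2}\mu(dz)$ and $F=-\log\Lambda$.
The function $\Lambda$ is smooth, and it and its derivatives extend to entire functions along every line.
The Hessian of $F$ is $H(y)=I-C(y)$, and $C(y)$ is of trace class.
By the growth assumption, there are constants $c_1,c_2$ with
\begin{equation}\label{eq_growth}
\Lambda(y)\le\int e^{-|z-y|^2/4}\mu(dz)\le c_1(1+|y|)^{c_2}.
\end{equation}
In particular, if $F$ is affine on a line, then it is constant on that line.

\emph{Step 1: reduction.}
If $b\in\cS$, then $F$ is invariant along $b$, so $H(y)b=0$ for all $y$.
Conversely, suppose that $H(y)b=0$ for all $y$.
Then $F$ is affine, hence constant, on every line with direction $b$.
Uniqueness of the Laplace transform then gives $b\in\cS$.

Let $\Omega$ be the nonempty set on which the finite number $\dim\ker H(y)$ is minimal.
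Zero is not an accumulation point of the spectrum of $H(y)$.
Hence $\Omega$ is open, and the orthogonal projection $\Pi(y)$ onto $\ker H(y)$ is smooth on $\Omega$, being locally a Riesz projection.
We will show that its derivative $\Pi'[v]$ vanishes in every direction $v$.
Then, for $y\in\Omega$ and $b\in\ker H(y)$, the function $H(\cdot)b$ vanishes near $y$.
By analyticity along lines it vanishes everywhere, so $b\in\cS$, as required.

\emph{Step 2: the null directions generate straight lines.}
Differentiating $\Pi^2=\Pi$ and $H\Pi=0$ gives
\[
\Pi\,\Pi'[v]\,\Pi=0,\qquad H'[v]\Pi+H\Pi'[v]=0.
\]
Thus $\Pi H'[v]\Pi=0$ for all $v$.
Let $b\in\ker H(y)$. By the symmetry of the third derivative of $F$, we get $H'[b]\Pi=0$.
Hence $H\Pi'[b]=0$, that is, $\Pi'[b]=\Pi\,\Pi'[b]$.
Since $\Pi'[b]$ is self-adjoint, $\Pi'[b]=\Pi\,\Pi'[b]\,\Pi=0$.

It follows that $\Pi$ is constant along the integral curve of the vector field $\Pi(\cdot)b$ through $y$.
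This curve is therefore $y+sb$, and $H(y+sb)\Pi(y)=0$ for small $s$.
By analyticity and Eq.~\eqref{eq_growth}, for all $y\in\Omega$, $b\in\ker H(y)$, and $s\in\R$,
\begin{equation}\label{eq_line}
H(y+sb)\Pi(y)=0,\qquad\nabla F(y+sb)=\nabla F(y),\qquad\Lambda(y+sb)=\Lambda(y).
\end{equation}

\emph{Step 3: the Hessian along a line.}
Fix such $y$ and $b$, and put $H_s=H(y+sb)$.
We have $H=-\nabla^2\Lambda/\Lambda+\nabla\Lambda\otimes\nabla\Lambda/\Lambda^2$, and $\Lambda$ is a nonzero constant on the line.
Hence $H_s$ extends to an entire function of $s$.
For real $s$, Jensen's inequality and Eq.~\eqref{eq_growth} give
\[
\exp\big(\tfrac14\operatorname{tr}C(y+sb)\big)\le\frac1{\Lambda(y)}\int e^{-|z-y-sb|^2/4}\mu(dz)\le\frac{c_1(1+|y+sb|)^{c_2}}{\Lambda(y)}.
\]
Therefore
\begin{equation}\label{eq_log}
\|H_s\|=O(\log|s|)\qquad(s\to\pm\infty).
\end{equation}

\emph{Step 4: the lines are parallel.}
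Define $Bv=\Pi'[v]b$, with the derivative taken at $y$.
By Step~2, $B$ vanishes on $\ker H_0$ and takes values in $(\ker H_0)^\perp$.
Differentiating the identity $\nabla F(y'+s\Pi(y')b)=\nabla F(y')$ at $y'=y$ gives
\begin{equation}\label{eq_ricc}
H_s(I+sB)=H_0.
\end{equation}
By Eq.~\eqref{eq_line}, we may restrict all operators to $(\ker H_0)^\perp$, where $H_0$ is invertible.
Eq.~\eqref{eq_ricc} extends to complex $s$ by Step~3.
So $I+sB$ is injective for every complex $s$, and $B$ has no nonzero complex eigenvalue.

For real $s$, the operator $H_s$ is self-adjoint and surjective, hence invertible, and
\[
H_s^{-1}=H_0^{-1}+s\Gamma,\qquad\Gamma=BH_0^{-1}.
\]
In particular, $\Gamma$ is self-adjoint.
The number $j$ of negative eigenvalues of $H_s$ is finite, since $I-H_s$ is compact.
It does not depend on $s\in\R$, since $H_s$ is continuous and invertible.
If $\Gamma$ were positive definite or negative definite on a subspace of dimension $j+1$, then $H_s^{-1}$ would be negative definite on that subspace for some $s$, which is impossible.
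Hence $\Gamma$, and so $B$, has rank at most $2j$.

An operator of finite rank with no nonzero eigenvalue is nilpotent.
Thus $H_s=H_0\sum_{i\ge0}(-sB)^i$ is a polynomial in $s$, and Eq.~\eqref{eq_log} forces $B=0$.
Since $b$ was arbitrary, $\Pi'[v]\Pi=0$.
Adding the adjoint gives $\Pi'[v]=\Pi'[v]\Pi+\Pi\,\Pi'[v]=0$.
\end{proof}

\begin{lem}\label{lem_gap}
Let $\sigma(\xi)=\inf\{|M(\xi)x|:x\perp\cS,\ |x|=1\}$. Then $1/\sigma(\xi_n)=O_p(1)$.
\end{lem}

\begin{proof}
The function $\sigma$ is continuous, so it suffices to show that $\sigma(\xi_\infty)>0$ almost surely.
The map $\xi\mapsto\Cov_\xi(z,z)$ is analytic with values in the trace class.
Hence the Fredholm determinant $D(\xi)=\det(M(\xi)+P)$ is analytic on $\mathcal E_0$.
Since $MP=0$, we have $\sigma(\xi)>0$ if and only if $D(\xi)\ne0$.

Apply Theorem~\ref{thm_rigid} in $L_0^2(q)$ to the image of $\mu$ under $z\mapsto\sqrt\beta z$.
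It gives $y\in L_0^2(q)$ with $D(R^*y)\ne0$.
By continuity, we may take $y$ in the span of $b_1,\ldots,b_{j_0}$ for some $j_0$.
For $j\ge j_0$, let $\xi^{(j)}=\sum_{i>j}\gamma_iR^*b_i$ be the tail of the series~\eqref{eq_xi}.
Given $\xi^{(j)}$, the value $D(\xi_\infty)$ is an analytic function of $(\gamma_1,\ldots,\gamma_j)$.
If $D(R^*y+\xi^{(j)})\ne0$, this function is not identically zero, and its zero set is null. Thus
\[
\mathbb P(D(\xi_\infty)=0)\le\mathbb P\big(D(R^*y+\xi^{(j)})=0\big).
\]
The right-hand side tends to zero, because $\xi^{(j)}\to0$ in probability.
\end{proof}

\subsection{Proof of the Main Theorem and of Optimality}

\begin{proof}[{\rm Proof of Theorem~\ref{thm_main}}]
In this proof, $\bar z$, $\delta$, $M$, and $\tau$ are evaluated at $\xi_n$. They are all $O_p(1)$.
Put $M_n=I-\beta J_nC_nJ_n^*$. By Lemma~\ref{lem_mom},
\begin{equation}\label{eq_pert}
\|M_n-M\|+|J_n\tau_n-\tau|+|\E_w^\beta[z_n]-\bar z|=O_p(\varepsilon_n).
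\end{equation}
The operator $M$ vanishes on $\cS$, and its spectrum on $\cS^\perp$ is at distance $\sigma(\xi_n)$ from zero.
By Eq.~\eqref{eq_pert} and Lemma~\ref{lem_gap}, with probability tending to one, $M_n$ has exactly $\kappa$ eigenvalues in $[-\sqrt{\varepsilon_n},\sqrt{\varepsilon_n}]$.
This proves the consistency of $\hat\kappa_n$.

The operator $M_n$ preserves the range of $J_n$ and is the identity on its orthogonal complement.
So $x_n=J_n\hat\delta_n$ minimizes $|M_nx-J_n\tau_n|^2+\varepsilon_n|x|^2$ over all $x\in\mathcal H$.
Comparing with $x=\delta$ and using $M\delta=\tau$, we get
\[
|M_nx_n-J_n\tau_n|^2+\varepsilon_n|x_n|^2\le O_p(\varepsilon_n^2)+\varepsilon_n|\delta|^2.
\]
Hence $|x_n|^2\le|\delta|^2+o_p(1)$ and $|M(x_n-\delta)|=o_p(1)$.
By Lemma~\ref{lem_gap}, the second relation gives $(I-P)x_n=\delta+o_p(1)$.
The first then gives $Px_n=o_p(1)$. Therefore
\begin{equation}\label{eq_key}
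J_n\hat\delta_n=\delta+o_p(1),\qquad a_n:=J_n(\hat\ell_n-\ell(w_0))=\bar z-\delta+o_p(1)=S_n+o_p(1).
\end{equation}
This proves Eq.~\eqref{eq_m3}.
With Lemma~\ref{lem_id}, it also proves the joint convergence to independent limits.

Next, $|\ell(w)-\hat\ell_n|=|z_n(w)-a_n|$.
The quantity $\Phi^\beta[\frac12|z_n-a|^2]$ is a polynomial in $a$ whose coefficients are polynomials in the moments covered by Lemma~\ref{lem_mom}.
By Eqs.~\eqref{eq_key} and~\eqref{eq_id},
\begin{align*}
\hat\Theta_n-nL_n(w_0)&=\Phi^\beta[nK_n]-\Phi^\beta\big[\tfrac12|z_n-a_n|^2\big]\\
&=\Phi_{\xi_n}[e]-\Phi_{\xi_n}\big[\tfrac12|z-S_n|^2\big]+o_p(1)=-\tfrac12\chi_n^2+o_p(1).
\end{align*}
This is Eq.~\eqref{eq_m1}.
Finally, Theorem~\ref{thm_G} and Lemma~\ref{lem_mom} give
\[
n\{G_n(\beta)-L(w_0)\}=\E_{\xi_n}[t]-\tfrac12\big(\E_{\xi_n}[|z|^2]-|\bar z|^2\big)+o_p(1)=\tfrac12|\bar z|^2+o_p(1).
\]
Since $|\bar z|^2=|\delta|^2+|S_n|^2$, Eq.~\eqref{eq_m2} follows from Eq.~\eqref{eq_key}.
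\end{proof}

\begin{proof}[{\rm Proof of Theorem~\ref{thm_opt}}]
Assumption~\ref{asum} gives $nK(w_{n,b})\to|b|^2/2$.
By Chebyshev's inequality, the log likelihood ratio under $q$ is
\[
-nK_n(w_{n,b})=\langle S_n,b\rangle-\tfrac12|b|^2+o_p(1).
\]
By Le Cam's first and third lemmas~\cite[Chapter~6]{vdV}, the alternatives are contiguous, and under them $S_n-b$ is asymptotically standard normal on $\cS$.
Put $A_n=nL_n(w_0)-\frac12\chi_n^2-\tilde\Theta_n$. Then
\[
nL_n(w_{n,b})-\tilde\Theta_n=A_n+\tfrac12|S_n-b|^2+o_p(1).
\]
For $\tilde\Theta_n=\hat\Theta_n+a$, Eq.~\eqref{eq_m1} and contiguity give $A_n\to-a$ in probability. This proves the second assertion.

For a general estimator, take a subsequence along which $(S_n,A_n)$ converges in law under $q$ to some $(Z,A)$ in $\cS\times[-\infty,\infty]$.
Let $\phi$ be the standard normal density on $\cS$.
By the third lemma, the risk at $b$ converges along this subsequence to
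\[
\mathcal R(b)=\int_{\cS}\phi(x-b)\,\E\big[\psi\big(A+\tfrac12|x-b|^2\big)\,\big|\,Z=x\big]dx.
\]
Let $\psi_*$ be the infimum in the theorem.
For $|x|\le T-\sqrt T$ and any $a\in[-\infty,\infty]$,
\[
\int_{|b|\le T}\phi(x-b)\,\psi\big(a+\tfrac12|x-b|^2\big)db\ge\psi_*-(\max\psi)\,\mathbb P(\chi^2(\kappa)>T).
\]
So the average of $\mathcal R$ over $\{|b|\le T\}$ is at least $(1-T^{-1/2})^\kappa(\psi_*-o(1))$.
Letting $T\to\infty$ completes the proof.
\end{proof}

\section{Discussion}\label{sec_disc}

We comment on the value of $\kappa$, on the relation to WBIC, and on the use of the result.

\subsection{The Regular Dimension in Examples}

Suppose that the model is regular, $w_0$ is an interior point, and $\varphi(w_0)>0$.
Then $\mu$ is a Lebesgue measure on the span of the scores, so $\kappa=d=2\lambda$.
Whenever $\kappa=2\lambda$, we have $\hat\delta_n=o_p(1)$, and the whole generalization error is the chi-square term.

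The opposite case $\kappa=0$ occurs in standard singular models.
In both examples below, the noise is standard normal, the input is uniform on a ball, and the true regression function is zero.
The prior is uniform on a ball centered at the origin.

\emph{Reduced rank regression.}
Let the regression function be $BAx$, where $BA$ is a $d_2\times d_1$ matrix and there are $d_0<\min(d_1,d_2)$ hidden units.
The tangent measure lives on a linear copy of the cone of matrices of rank at most $d_0$.
It is invariant under $O(d_1)\times O(d_2)$, so its spine is an invariant subspace contained in that cone.
The group acts irreducibly on the matrices, and hence $\kappa=0$.
Adding an intercept, with an independent uniform prior around its true value, gives $\kappa=d_2$.

\emph{A neural network.}
Let the regression function be $a\tanh(v\cdot x)$, with input dimension at least two.
The $L^2$ norm of $\tanh(v\cdot x)$ is comparable to $|v|$, and $1/|v|$ is locally integrable.
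Rescaling $a$ in Definition~\ref{def_mu} and using dominated convergence shows that $(\lambda,m)=(1/2,1)$.
It also shows that $\mu$ is a mixture over $v$ of Lebesgue measures on infinitely many lines.
By Remark~\ref{rem_kappa}, $\kappa<2\lambda=1$, so $\kappa=0$.

When $\kappa=0$, the statistic $|\hat\delta_n|^2/(2n)$ equals the Kullback--Leibler divergence from $q$ to the predictive distribution up to $o_p(1/n)$, and no test data are used.

\subsection{Why the Pointwise Log Likelihoods Are Needed}

WBIC at any temperature, Imai's estimator, and the statistic in Eq.~\eqref{eq_hkt} are all determined by the function $Z_n(\beta)=\int\exp(-n\beta L_n)\varphi\,dw$.
An exactly solvable example shows what this function misses.
Take the model $N(w,I_2)$ with $w_0=0$ and the improper prior $\varphi(w)=w_1^2+2w_2^2$ on $\R^2$.
With $\bar X$ the sample mean,
\[
Z_n(\beta)=\frac{2\pi}{n\beta}\Big(\varphi(\bar X)+\frac3{n\beta}\Big)\exp(-n\beta L_n(\bar X)),\qquad nL_n(w_0)=nL_n(\bar X)+\frac n2|\bar X|^2.
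\]
So the function $Z_n(\cdot)$ carries exactly the values $L_n(\bar X)$ and $\varphi(\bar X)$, and the first is independent of $\bar X$.
Given both, $n|\bar X|^2/2$ has a nondegenerate law that depends only on $n\varphi(\bar X)$.
Thus no functional of $Z_n(\cdot)$ recovers $nL_n(w_0)$ up to $o_p(1)$.

Restricting the prior to a ball around the origin changes $Z_n(\beta)$ only by a relative error that is exponentially small in $n\beta$.
The restricted model satisfies Assumption~\ref{asum} and has $\kappa=0$.
There $\hat\Theta_n$ does recover $nL_n(w_0)$ up to $o_p(1)$.

\subsection{Applications and Limitations of the Main Theorem}

The main theorem calibrates the overfitting diagnosis of~\cite{HKT}.
If $\kappa\ge1$, the interval $[\hat\Theta_n,\hat\Theta_n+\hat c/2]$ contains $nL_n(w_0)$ with limiting probability $0.95$, where $\hat c$ is the $0.95$ quantile of $\chi^2(\hat\kappa_n)$.
With the same limiting probability, it does so simultaneously with the interval of equal length for $n\{G_n(\beta)-L(w_0)\}$ that starts at $|\hat\delta_n|^2/2$.
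If $\kappa=0$, then $n\{L_n(\hat w)-L_n(w_0)\}$ is estimated consistently for every learned weight $\hat w$.
With $N$ draws, Eq.~\eqref{eq_ridge} is a linear problem in the span of $N$ vectors.
No sampling beyond that for WAIC is required.

The result has several limitations.
Unlike Eq.~\eqref{eq_hkt}, it assumes realizability, which enters through the identity $t=|z|^2/2$.
It concerns a fixed temperature and exact or independent sampling.
Theorem~\ref{thm_opt} proves optimality for $L_n(w_0)$ only.

As usual in singular learning theory, the true distribution is fixed as $n\to\infty$.
If it moves by $O(n^{-1/2})$ in a direction outside $\cS$, then by contiguity $\hat\Theta_n$ still satisfies Eq.~\eqref{eq_m1} for the original $w_0$.
No estimator can have error $o_p(1)$ under both distributions, since the two targets differ by a nondegenerate log likelihood ratio.
Finally, our statements hold in probability.
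The gap $\sigma(\xi_n)$ may be small, so convergence may be slow, and we do not claim convergence of moments.

\section{Conclusion}\label{sec_conc}

For realizable singular models, one posterior determines the true training loss and the realized generalization error up to a common chi-square term.
The degrees of freedom of this term count the translation symmetries of the tangent measure, and they can be read from the spectrum of the matrix whose trace is the functional variance.
The unrealizable case and the numerical behavior of the estimators remain open.

\end{document}
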